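# Exact Minimax Estimation of High-Dimensional von Mises-Fisher Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Much effort has gone into computing the maximum likelihood estimator (MLE) of a von Mises-Fisher distribution on the unit sphere of $\mathbb R^d$. We ask which estimator should be computed. For all $d$ above an absolute constant, which we do not evaluate, and every sample size $n\ge2$, we find the exact minimax risk for estimating the parameter under each of the two Kullback-Leibler losses. It is attained by explicitly shrinking the mean resultant length, while the risk of the MLE exceeds it at every parameter value. If $d$ is at least a fixed multiple of $n$, minimaxity persists when the inverse Bessel function ratio is replaced by a closed-form approximation with bounded error. For all $d\ge2$ and $n\ge2$, the MLE is inadmissible under both losses.

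*Keywords:* Admissibility; James-Stein estimator; Kullback-Leibler loss; Minimax risk; Modified Bessel function ratio; von Mises-Fisher distribution.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent unit vectors in $\mathbb R^d$, where $n,d\ge2$, drawn from the *von Mises-Fisher* density

$$e^{\theta\cdot x-\psi(\theta)},\qquad \psi(\theta)=\log{}_0F_1(;d/2;|\theta|^2/4),$$

relative to the uniform distribution. Write $\theta=\kappa\mu$, with concentration $\kappa\ge0$ and $|\mu|=1$. The mean is $m=R_\nu(\kappa)\mu$, where $R_\nu=I_{\nu+1}/I_\nu$ and $\nu=d/2-1$. It ranges over the open unit ball and determines $\theta$. The MLE of $m$ is the sample mean $\bar X$. With $\rho=|\bar X|$, this gives $\hat\mu=\bar X/\rho$ and $\hat\kappa=R_\nu^{-1}(\rho)$.

Banerjee, Dhillon, Ghosh, and Sra (2005) approximate $\hat\kappa$ by $\rho(d-\rho^2)/(1-\rho^2)$. Tanabe *et al.* (2007) and Sra (2012) give bounds and iterative refinements. Hornik and Grün (2012) invert bounds of the type introduced by Amos (1974) and obtain closed forms whose error is at most $3\rho/2$, whatever the dimension.

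Less is known about whether $\hat\kappa$ is the right target. Schou (1978) proposes a marginal likelihood estimator, and Best and Fisher (1981) study the bias of the MLE. Watamori (1996) compares mean squared errors by asymptotic expansions and finds that the ranking depends on $\kappa$. Jabbar, Jiang, and Popov (2026) show that $\kappa$ has no unbiased estimator. For known $\kappa$, equivariance singles out $\hat\mu$ (McCormack and Hoff 2021). For unknown $\kappa$ the rotation group is not transitive, so the arguments that give exact minimax procedures in location-scale families (Kiefer 1957; Liang and Barron 2004) do not apply. We know of no earlier exact minimax result for the full family under Kullback-Leibler loss.

Let $D(y\|y')$ be the Kullback-Leibler divergence of the member with mean $y$ from the member with mean $y'$. We describe an estimator by its mean $\delta$, so that it estimates $\kappa$ by $R_\nu^{-1}(|\delta|)$, and use the losses

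$$L_1(\delta)=D(\delta\|m),\qquad L_2(\delta)=D(m\|\delta).$$

The first is the entropy loss. The second is the excess logarithmic loss of the fitted density on a new observation. Put $k=d-1$ and $a=(n-1)k/2$, let $\Psi$ be the digamma function, and for $a>1$ define

$$r_1=\frac k2\Big(\frac1n+\log a-\Psi(a)\Big),\qquad r_2=\frac k2\Big(\log\frac{n+1}n+\Psi(a)-\log(a-1)\Big)\tag{1}$$

and

$$\delta_1=\Big(1-\frac{1-\rho^2}{(n-1)\rho^2}\Big)_+^{1/2}\bar X,\qquad \delta_2=\Big(1-c\,\frac{1-\rho^2}{\rho^2}\Big)_+\bar X,\qquad c=\frac d{(n-1)k-2}.\tag{2}$$

Neither form is new. The first replaces $\rho^2$ by the positive part of the unbiased estimator of $|m|^2$, and the resulting estimator of $\kappa$ is among those reviewed by Jabbar *et al.* (2026). The second is a positive-part estimator of the type of James and Stein (1961).

In this paper we show that for $d\ge d_0$, an absolute constant, and all $n\ge2$, the minimax risk under $L_i$ is exactly $r_i$. At every parameter value the risk of $\delta_i$ is below $r_i$ and that of the MLE is above it (Theorem 1). If $d/n$ is large enough, $\delta_i$ stays minimax when $R_\nu^{-1}$ is replaced by the closed forms above, so that an elementary formula is uniformly better than the exact MLE (Theorem 2). Finally, the MLE is inadmissible under both losses for all $d,n\ge2$ (Theorem 3). We do not evaluate $d_0$, and we leave open the minimax risk in low dimensions, including the circle and the ordinary sphere.

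The numbers (1) are the minimax risks of the normal model which arises, classically, as $\kappa\to\infty$ (Mardia and Jupp 1999). The difficulty is to show that they are not exceeded at any finite $\kappa$. The margin tends to zero as $\kappa\to\infty$, and it is of order $n^{-2}$ for fixed $\kappa>0$. We start from the bounded-error theorem of Hornik and Grün and extend it to derivatives. This shows that $D$ is a normal divergence plus a remainder whose size does not grow with $d$.

## 2. The Inverse Ratio

Write $A=R_\nu(\kappa)$, $A'=R_\nu'(\kappa)$ and $V=1-A^2$. The covariance matrix $\Sigma$ of one observation has eigenvalue $A'$ along $\mu$ and $A/\kappa$ on $\mu^\perp$. For $\kappa=0$ we take any $\mu$ and read $A/\kappa$ as $1/d$. The identity $\operatorname{tr}\Sigma=V$ is the Riccati equation $A'=V-kA/\kappa$. Define $\lambda$ and $h$ by

$$R_\nu^{-1}(u)=u\,\lambda(u^2),\qquad \lambda(z)=\frac k{1-z}+h(z).$$

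With $h=h(A^2)$ we then have

$$\frac A\kappa=\frac V{k+hV},\qquad A'=\frac{hV^2}{k+hV}.\tag{3}$$

In Sections 2 to 4, the constants $C$ and those in $O(\cdot)$ do not depend on $n$, $d$ or $\theta$. Unless stated otherwise, $d$ is assumed to exceed an absolute constant. In bounds for $L^p$ norms $\|\cdot\|_p$, both may depend on $p\ge2$; only finitely many $p$ are used.

**Lemma 1.** *For every $d\ge2$, $h$ extends to a smooth function on $[0,1]$ with $1/2\le h\le1$. For large $d$, $|h^{(j)}|\le C$ for $j=1,2,3$.*

*Proof.* Since $R_\nu^{-1}$ is odd and real analytic, $h$ is smooth on $[0,1)$, and $h(0)=1$. The expansion $R_\nu(1/u)\sim1-ku/2+\cdots$ holds in a sector and can therefore be differentiated termwise. Hence $1/R_\nu^{-1}$ is smooth up to $1$, where it vanishes with slope $-2/k$. So $h$ is smooth up to $1$.

Put $w=1-z$. By (3), the identity $A'\,(R_\nu^{-1})'(A)=1$ reads

$$h\,\big(k(1+z)+w^2(h+2zh')\big)=k+hw.$$

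Thus $h$ has no zero, $h(1)=1/2$, and

$$2zw^2h'=k/h-k(1+z)+w-w^2h.\tag{4}$$

At an interior maximum with $h>1$, the right side would be less than $-z(k-w)<0$. Hence $h\le1$. At an interior minimum, $k/h=k(1+z)-w+w^2h\le2k$. Hence $h\ge1/2$.

Suppose the derivatives of order less than $j$ are bounded. Differentiating (4) $j$ times gives

$$2zw^2h^{(j+1)}+\big(k/h^2+O(1)\big)h^{(j)}=O(k).$$

The first term vanishes where $|h^{(j)}|$ is largest, whether or not this is an endpoint. So $(k-C)|h^{(j)}|\le Ck$. □

The convex conjugate of $\psi$ is

$$\psi^*(y)=-\frac k2\log(1-|y|^2)+H(y),\qquad H(y)=\frac12\int_0^{|y|^2}h(z)\,dz.$$

By Lemma 1, the first four derivatives of $H$ on the unit ball are multilinear forms of norm at most $C$. Let $\ell(u)=u-1-\log u$.

**Corollary 1.** *We have $D(y\|y')=\frac k2N(y,y')+B(y,y')$, where*

$$N(y,y')=\frac{|y-y'|^2}{1-|y'|^2}+\ell\Big(\frac{1-|y|^2}{1-|y'|^2}\Big),\qquad B(y,y')=H(y)-H(y')-\nabla H(y')\cdot(y-y').$$

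*Moreover,*

$$\varepsilon:=\operatorname{tr}\big(\Sigma H''(m)\big)=1-2kA^2A'/V^2=O(V).\tag{5}$$

*Proof.* $D$ is the Bregman divergence of $\psi^*$, and $-2y'\cdot(y-y')=|y-y'|^2-|y|^2+|y'|^2$. This gives the decomposition. For (5), multiply

$$\Sigma^{-1}=\nabla^2\psi^*(m)=\frac kV I+\frac{2k}{V^2}mm^\top+H''(m)$$

by $\Sigma$ and take traces. The bound follows from $\operatorname{tr}\Sigma=V$. □

## 3. Gaussian Comparison

Write one observation as $X=T\mu+\sqrt{1-T^2}\,U$, where $U$ is uniform on the unit sphere of $\mu^\perp$ and independent of $T$. Let $\xi=(X-m)/\sqrt V$, and let $\xi^\perp$ be its projection on $\mu^\perp$. Since $|X|=1$,

$$|\xi|^2-1=-2A(T-A)/V.\tag{6}$$

**Lemma 2.** *We have $\|T-A\|_p\le CV/\sqrt k$ and $\|V/(1-T^2)\|_p\le C$. There is a function $\xi^\circ$ of $X$ with distribution $N(0,I/k)$ on $\mu^\perp$ such that $\|\xi^\perp-\xi^\circ\|_p\le CV$.*

*Proof.* The density of $T$ is proportional to $(1-t^2)^{k/2-1}e^{\kappa t}$. It is log-concave, so $\|T-A\|_p\le C\|T-A\|_2$ (Borell 1974). The variance is $A'\le V^2/k$, which proves the first bound. For integer $p$, Poisson's integral for $I_\nu$ gives

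$$E(1-T^2)^{-p}=\prod_{j=1}^p\frac{\kappa}{(k-2j)R_{\nu-j}(\kappa)}.$$

Lemma 1, applied in dimensions $d$ and $d-2j$, shows that $R_{\nu-j}\ge R_\nu$. As $\kappa/A\le d/V$, the second bound follows.

Let $\sigma=(1-T)/(1+T)$. The densities of $\kappa(1-T)$ and of $\sigma$ are proportional to

$$u^{k/2-1}e^{-u}\Big(1-\frac u{2\kappa}\Big)_+^{k/2-1}\qquad\text{and}\qquad u^{k/2-1}(1+u)^{-k}e^{2\kappa/(1+u)}.$$

Relative to the gamma density with shape $k/2$, the density of $\kappa(1-T)$ is therefore nonincreasing and that of $(2\kappa+k)\sigma$ is nondecreasing. Let $G$ be the decreasing function of $T$ which has this gamma distribution. Comparing quantiles gives

$$\kappa(1-T)\le G\le(2\kappa+k)\sigma,$$

where the first inequality is trivial if $\kappa=0$. Put $\xi^\circ=\sqrt{2G/k}\,U$. Then

$$\frac{\kappa V}k(1+\sigma)\le\frac{|\xi^\circ|^2}{|\xi^\perp|^2}\le\Big(\frac{\kappa V}k+\frac V2\Big)(1+\sigma)^2.$$

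By (3), $\kappa V/k=1+O(V)$. Also $\sigma=(1-T)^2/(1-T^2)$ and $1-T\le V+|T-A|$, so the first two bounds give $\|\sigma\|_p\le CV$. The ratio is thus $1+O(V)$ in every $L^p$. The two vectors have the same direction and $\|\xi\|_p\le C$ by (6), so Hölder's inequality completes the proof. □

Apply this to each observation, and put

$$S=\frac1n\sum_i(|\xi_i|^2-1),\qquad M=\binom n2^{-1}\sum_{i<j}\xi_i\cdot\xi_j,\qquad Y=\binom n2^{-1}\sum_{i<j}\frac{|\xi_i-\xi_j|^2}2.$$

Direct calculation gives

$$Y-1=S-M,\qquad|\bar\xi|^2=\frac Yn+M,\qquad1-\rho^2=\frac{n-1}nVY,\qquad m\cdot(\bar X-m)=-\frac{VS}2.\tag{7}$$

By (6) and Lemma 2, $\||\xi|^2-1\|_p\le CA/\sqrt k$. Since $\|U_1\cdot U_2\|_p\le C/\sqrt k$, also $\|\xi_1\cdot\xi_2\|_p\le C/\sqrt k$. The inequality of Burkholder (1973), used once for $S$ and twice for $M$, yields the first two of the bounds

$$\|S\|_p\le\frac{CA}{\sqrt{nk}},\qquad\|M\|_p\le\frac C{n\sqrt k},\qquad\|1/Y\|_p\le C.\tag{8}$$

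By Jensen's inequality it suffices to prove the third for $n=2$. In that case $Y\ge|\xi_1^\perp||\xi_2^\perp|(1-U_1\cdot U_2)$. The first two factors have bounded negative moments by Lemma 2. So does the last, which is twice a beta variable with both parameters $(k-1)/2$.

**Lemma 3.** *With $\beta=\frac{n+1}n\cdot\frac a{a-1}$,*

$$E\log Y=\Psi(a)-\log a+\frac\varepsilon{nk}+O\Big(\frac V{n^2k}\Big),\qquad E\,\frac{1+|\bar\xi|^2}Y=\beta-\frac{2\varepsilon}{nk}+O\Big(\frac V{n^2k}\Big).$$

*Proof.* Form $S^\circ$, $M^\circ$ and $Y^\circ$ from the $\xi_i^\circ$. They satisfy the first two identities in (7), and (8) with $A=1$. The variable $aY^\circ$ is gamma with shape $a$ and independent of $\bar\xi^\circ$. For the Gaussian sample, the two expectations therefore equal $\Psi(a)-\log a$ and $\beta$.

With $u=Y-1$ we have

$$\log Y=u-\frac{u^2}2+\frac{u^3}3+g_1,\qquad\frac{1+|\bar\xi|^2}Y=1+\frac1n+(M-u)(1-u+u^2)+g_2,$$

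where $g_1=-\int_0^u t^3/(1+t)\,dt$ and $g_2=(u-M)u^3/(1+u)$. We compare the terms of each degree with their Gaussian versions.

The linear terms have mean zero. For the quadratic terms, $E(SM)=0$, and (3) and (5) give

$$ES^2=\frac{4A^2A'}{nV^2}=\frac{2(1-\varepsilon)}{nk},\qquad EM^2=\frac{2\operatorname{tr}\Sigma^2}{n(n-1)V^2}=\frac{2+O(V)}{n(n-1)k}.$$

The Gaussian values are obtained by omitting $\varepsilon$ and $O(V)$. This accounts for the terms in $\varepsilon$ in the statement.

Next, $u$, $M$, $u^\circ$ and $M^\circ$ are U-statistics with centered kernels of $L^p$ norm at most $C/\sqrt k$. The kernels of $u-u^\circ$ and $M-M^\circ$ are centered and have norm at most $CV$. This follows from Lemma 2, because the components along $\mu$ enter quadratically and $\|\mu\cdot\xi\|_p^2\le CV$.

Consider a product of three U-statistics with centered kernels $f_1,f_2,f_3$ of two arguments. A term has mean zero if one of its index pairs is disjoint from the other two. The remaining terms involve at most four indices. The expectation of the product is hence at most $Cn^{-2}\prod_j\|f_j\|_3$ in absolute value. Replacing one factor at a time, we see that each cubic moment differs from its Gaussian version by $O(V/(n^2k))$.

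Finally, the gradients of $g_1$ and $g_2$ in $(u,M)$ are bounded by $C(|u|+|M|)^3(1+Y^{-2})$. A U-statistic with a kernel of two arguments is an average of means of $\lfloor n/2\rfloor$ independent terms (Hoeffding 1963), so $\|u-u^\circ\|_p+\|M-M^\circ\|_p\le CV/\sqrt n$. The mean value theorem, (8) and Hölder's inequality now give

$$E|g_i-g_i^\circ|\le CVn^{-1/2}(nk)^{-3/2}\le CV/(n^2k).\qquad\square$$

## 4. Minimax Estimators

Put

$$s=1+(n-1)A^2,\qquad\tau=\frac V{ns},\qquad x=\min\Big(1,\frac{1-\rho^2}{(n-1)\rho^2}\Big).$$

Note that $\max(1,nA^2)\le s\le n$, so $\tau\ge V/n^2$. The estimators (2) are $\delta_i=(1-\varphi_i)\bar X$, where

$$\varphi_1=1-\sqrt{1-x},\qquad\varphi_2=\min(1,\gamma_2x),\qquad\gamma_2=(n-1)c\in[1,1+C/k].$$

With $\gamma_1=1$, (7) gives

$$\varphi_1\ge x/2,\qquad\varphi_2\ge x,\qquad\varphi_i\rho^2\le\gamma_iVY/n.\tag{9}$$

**Lemma 4.** *We have $Ex=n\tau(1+O(k^{-1/2}))$. Let $\varphi$ be $\varphi_1$, or a function of $x$ which vanishes at $0$ and has Lipschitz constant at most $8$. Then*

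$$\|\varphi\|_2\le Cn\tau,\qquad|E(\varphi S)|\le C\tau/\sqrt k.$$

*Proof.* The mean of $\rho^2$ is $s/n$, and the value of $x$ there is $x_0=V/s=n\tau$. By (7) and (8), $\zeta=n\rho^2/s-1$ satisfies $\|\zeta\|_p\le CV/\sqrt{ks}$. If $|\zeta|\le1/2$, then $|x-x_0|\le4|\zeta|/s$. Otherwise $|x-x_0|\le1\le8|\zeta|^3$. Hence

$$\|x-x_0\|_2\le Cx_0/\sqrt{ks},$$

which proves the statements about $Ex$ and $\|\varphi\|_2$.

The standard deviation of $\varphi$ is at most $Cx_0/\sqrt s$. This is clear in the Lipschitz case. For $\varphi_1$ and $x_0\le1/2$, use $|\sqrt{1-x}-\sqrt{1-x_0}|\le\sqrt2\,|x-x_0|$. If $x_0>1/2$, then $s<2$ and the claim is trivial. Since $ES=0$ and $\|S\|_2\le C\sqrt s/(n\sqrt k)$, the Cauchy-Schwarz inequality gives the last bound. □

**Lemma 5.** *Let $b_1(y)=B(y,m)$ and $b_2(y)=B(m,y)$. Then*

$$Eb_i(\bar X)=\frac\varepsilon{2n}+O\Big(\frac V{n^2}\Big),\qquad Eb_i(\delta_i)=\frac\varepsilon{2n}+O(\tau).$$

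*Proof.* With $e=\bar X-m$, Taylor's formula gives, for $i=1,2$,

$$b_i(\bar X)=\tfrac12H''(m)[e,e]+\tfrac i6H'''(m)[e,e,e]+O(|e|^4).$$

The first term has mean $\varepsilon/(2n)$. By independence, the second has mean $O(n^{-2}E|X_1-m|^3)=O(V/n^2)$. Also $\||e|^2\|_2\le CV/n$ by (7) and (8). This proves the first statement.

The Hessian of $b_i$ is bounded and $\nabla b_i(\bar X)=H''(m)e+O(|e|^2)$. Hence

$$b_i(\delta_i)-b_i(\bar X)=-\varphi_iH''(m)[m,e]+O(\varphi_i|e|^2+\varphi_i^2\rho^2).$$

As $H$ is radial, $H''(m)[m,e]$ is a bounded nonrandom multiple of $m\cdot e=-VS/2$. By (9) and Lemma 4, each term has mean $O(\tau)$. □

The lower bound comes from the normal limit and the usual invariance argument (Kiefer 1957).

**Lemma 6.** *Every estimator has maximum risk at least $r_i$ under $L_i$.*

*Proof.* Consider first a sample $y_1,\dots,y_n$ from $N(b,vI_k)$, with the corresponding Kullback-Leibler losses. Under the improper prior $db\,dv/v$, the posterior law of $\sum_j|y_j-\bar y|^2/(2v)$ is gamma with shape $a$, and given $v$ we have $b\sim N(\bar y,vI_k/n)$. The best estimate of $b$ is $\bar y$. In terms of posterior means, that of $v$ is $1/E(1/v)$ for $L_1$ and $(1+1/n)Ev$ for $L_2$. The posterior loss equals $r_i$ for all data.

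For a compact set $K$ of parameters, let $r_i(K,y)$ be the smallest value, over all actions, of the integral of the loss over $K$ against this posterior. It is an explicit function of finitely many truncated moments, and it increases to $r_i$ as $K$ exhausts the parameter space. Now restrict the prior to $|\log v|\le j$, $|b|\le e^j$ and normalize it. Standardize data and parameters by the true $(b,v)$. The standardized support contains any given $K$ with prior probability tending to one as $j\to\infty$. The Bayes risks thus have lower limit at least $Er_i(K,y)$, for a standard normal sample $y$ and every $K$. Hence there are compactly supported priors with Bayes risk arbitrarily close to $r_i$.

Transfer such a prior to the sphere by $\theta=(\eta b,1)/(\eta^2v)$, and write points of the upper hemisphere as $(\eta y,\sqrt{1-\eta^2|y|^2})$. Let $\eta\to0$ with $n$ and $d$ fixed. By the large-argument expansion of $I_\nu$, the density of $y$ converges to that of $N(b,vI_k)$, and

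$$m=\big(\eta b+o(\eta),\;1-\eta^2(kv+|b|^2)/2+o(\eta^2)\big),\qquad V=\eta^2kv+o(\eta^2).$$

By Corollary 1, the divergence between two such distributions converges to the normal divergence. All these limits are locally uniform.

The Bayes rule is the posterior mean of $\theta$ for $L_1$, and that of $m$ for $L_2$. For small $\eta$, either corresponds to a point $(b,v)$ in a fixed compact set. By Fatou's lemma, the lower limit of the Bayes risks is at least the normal Bayes risk. □

**Theorem 1.** *There is an absolute constant $d_0$ such that for all $d\ge d_0$, $n\ge2$, $\theta\in\mathbb R^d$ and $i=1,2$,*

$$EL_i(\delta_i)\le r_i-\frac{k(1-A^2)}{5n(1+(n-1)A^2)},\qquad EL_i(\bar X)\ge r_i+\frac k{5n^2}.$$

*The minimax risk under $L_i$ is $r_i$, and $\delta_i$ is minimax.*

*Proof.* We start with the MLE. By (7) and Lemma 3,

$$EN(\bar X,m)=\frac1n-E\log Y+\ell\Big(1-\frac1n\Big)=\frac{2r_1}k+\ell\Big(1-\frac1n\Big)-\frac\varepsilon{nk}+O\Big(\frac V{n^2k}\Big).$$

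Similarly, using $\varepsilon=O(V)$ and $n\beta/(n-1)=1+2c$,

$$EN(m,\bar X)=\frac n{n-1}E\frac{1+|\bar\xi|^2}Y-1+E\log\frac{(n-1)Y}n=\frac{2r_2}k+\ell(1+2c)-\frac\varepsilon{nk}+O\Big(\frac V{n^2k}\Big).$$

When we multiply by $k/2$ and add $Eb_i(\bar X)$ from Lemma 5, the terms in $\varepsilon$ cancel:

$$EL_1(\bar X)=r_1+\tfrac k2\ell(1-1/n)+O(V/n^2),\qquad EL_2(\bar X)=r_2+\tfrac k2\ell(1+2c)+O(V/n^2).$$

Since $c\ge1/n$, both values of $\ell$ are at least $1/(2n^2)$. This proves the bound for the MLE when $k$ is large.

For the shrinkage estimators, expanding the square and using (7) and (9) gives

$$\frac{|\delta_i-m|^2}V\le|\bar\xi|^2-\varphi_iZ_i,\qquad Z_i=(2-\gamma_i)\frac Yn+2M-S.\tag{10}$$

*The loss $L_1$.* We have $1-|\delta_1|^2=\min(1,VY)$ and $\ell(\min(1/V,Y))\le\ell(Y)$. Hence

$$N(\delta_1,m)\le|\bar\xi|^2+\ell(Y)-\varphi_1Z_1.$$

By (8), $Z_1$ differs from $1/n-S$ by at most $C/(n\sqrt k)$ in $L^2$. So (9) and Lemma 4 give $E(\varphi_1Z_1)\ge\tau/2-C\tau/\sqrt k$. In Lemmas 3 and 5 the terms in $\varepsilon$ cancel as before, and

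$$EL_1(\delta_1)\le r_1-k\tau/4+C\sqrt k\,\tau.\tag{11}$$

*The loss $L_2$.* Write $\varphi=\varphi_2$ and $V^*=(1-\rho^2)(1+2c-c\varphi)$. If $\varphi<1$, then $1-|\delta_2|^2=V^*$. If $\varphi=1$, then $\delta_2=0$, $V+|\delta_2-m|^2=1$ and $V^*\ge1$. Since $1/v+\log v$ increases for $v\ge1$, in both cases

$$N(m,\delta_2)\le\frac{V+|\delta_2-m|^2}{V^*}-1+\log\frac{V^*}V.$$

Now $V^*=\beta VY/(1+\omega)$, where

$$0\le\omega=\frac{c\varphi}{1+2c-c\varphi}\le\frac{\gamma_2\varphi}n.$$

With $J=(1+|\bar\xi|^2)/(\beta Y)$, (10) yields

$$N(m,\delta_2)\le\big(J-1+\log(\beta Y)\big)+\ell(1+\omega)+\omega(J-1)-\frac{(1+\omega)\varphi Z_2}{\beta Y}.$$

We take the four terms in turn. By Lemma 3 and $\beta=1+O(1/n)$, the first has mean $2r_2/k-\varepsilon/(nk)+O(\tau/k)$. The second is at most $\omega^2/2\le\gamma_2^2\varphi/(4n)$. The third has mean $O(\tau/\sqrt k)$, by Lemma 4 and $\|J-1\|_2\le C/\sqrt k$. For the fourth, write

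$$\frac{Z_2}Y=\frac1n-S+\Big(\frac{1-\gamma_2}n+\frac{2M+S(Y-1)}Y\Big).$$

By (8), the bracket has $L^2$ norm at most $C/(n\sqrt k)$. The factor $(1+\omega)\varphi$ is at least $\varphi$, and as a function of $x$ it has Lipschitz constant at most $4\gamma_2\le8$. Lemma 4 therefore gives

$$E\frac{(1+\omega)\varphi Z_2}Y\ge\frac{E\varphi}n-\frac{C\tau}{\sqrt k}.$$

As $n\ge2$, we have $1/\beta-\gamma_2^2/4\ge5/12-C/k$. Moreover $E\varphi/n\ge\tau(1-C/\sqrt k)$. Multiplying by $k/2$ and adding $Eb_2(\delta_2)$, we obtain

$$EL_2(\delta_2)\le r_2-5k\tau/24+C\sqrt k\,\tau.\tag{12}$$

For large $k$, (11) and (12) are at most $r_i-k\tau/5$, which is the stated bound. Lemma 6 completes the proof. □

The gain can be of first order. At $\theta=0$, both losses of an estimate $\delta$ are at most their sum $\lambda(|\delta|^2)|\delta|^2\le d|\delta|^2/(1-|\delta|^2)$, and $|\delta_i|^2\le(1-Y)_+$. By (8), the risk of $\delta_i$ is then $O(\sqrt d/n)$. That of the MLE exceeds $r_i\ge k/(3n)$.

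Next we remove the Bessel functions from the estimators.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $n\ge2$ and $d\ge C_0n$, and let $F\ge0$ be measurable with $|F(u)-R_\nu^{-1}(u)|\le2u$ on $[0,1)$. Then the estimator with direction $\hat\mu$ and concentration $F(|\delta_i|)$ is minimax under $L_i$, and its risk is smaller than that of the MLE at every $\theta$.*

*Proof.* Write $\delta=\delta_i$, $\tilde V=1-|\delta|^2$ and $\tilde\theta=\lambda(|\delta|^2)\delta$. By (3), the derivative of $1/(1-R_\nu^2)$ is at most $2/k$. Hence $R_\nu'(t)\le4\tilde V^2/k$ for $t$ between $|\tilde\theta|$ and $F(|\delta|)$.

The two losses of the natural parameter $t\hat\mu$ have derivatives $R_\nu'(t)(t-\hat\mu\cdot\theta)$ and $R_\nu(t)-\hat\mu\cdot m$. Using $F$ in place of $R_\nu^{-1}$ therefore changes them by at most

$$\frac{C\tilde V^2}k\big(|\delta\cdot(\tilde\theta-\theta)|+1\big)\qquad\text{and}\qquad2|\delta\cdot(\delta-m)|+\frac{C\tilde V^2}k,$$

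respectively. Here

$$\delta\cdot(\tilde\theta-\theta)=|\delta|^2\big(\lambda(|\delta|^2)-\lambda(A^2)\big)+\lambda(A^2)\,\delta\cdot(\delta-m),\qquad2\delta\cdot(\delta-m)=V-\tilde V+|\delta-m|^2.$$

By Lemma 1, $\lambda(A^2)\le d/V$ and $|\lambda(|\delta|^2)-\lambda(A^2)|\le Ck|\tilde V-V|/(V\tilde V)$. Both changes are thus at most

$$C(1+\tilde V/V)\big(|\tilde V-V|+|\delta-m|^2\big)+C\tilde V/k.$$

By (7) and (9), $\tilde V-V=V(Y-1)+O(VY/n)$ and $|\delta-m|^2\le2V|\bar\xi|^2+CVY/n$. If $n\le k$, (8) shows that the risk changes by at most $CV/n$. When $d/n$ is large, this is less than the margin $k\tau/5\ge kV/(5n^2)$ in Theorem 1. □

Theorem 2 covers the approximation of Banerjee *et al.* (2005) and those of Hornik and Grün (2012). By Lemma 1 it also covers $F(u)=ku/(1-u^2)$. For $d\ge C_0n$, the direction $\hat\mu$ together with

$$\tilde\kappa=\frac{(d-1)\sqrt{(n-1)(n\rho^2-1)_+}}{n(1-\rho^2)}$$

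is therefore exactly minimax under entropy loss.

## 5. Inadmissibility

We now allow any $d\ge2$, and constants may depend on $d$. In exponential families, admissibility typically forces an estimator to be generalized Bayes and hence analytic on a large domain (Berger and Srinivasan 1978). We use this idea together with the branch points of $R_\nu^{-1}$. For $d=3$, these are described by Rickaby and Scott (2020).

**Lemma 7.** *$R_\nu^{-1}$ has no meromorphic extension to the open unit disc.*

*Proof.* Let $\Omega=\{t\in\mathbb C:|t|>t_0,\ \operatorname{Re}t>\log|t|-k\}$, with $t_0$ large. This set is connected and contains $(t_0,\infty)$, and $e^{-2t}=O(|t|^{-2})$ on it. Put $\alpha=\mathrm i e^{\mathrm i\pi\nu}$. On the upper half of $\Omega$, Equation 10.40.5 of Olver *et al.* (2010) gives

$$R_\nu(t)=1-\frac k{2t}+\frac{k(k-2)}{8t^2}-2\alpha e^{-2t}+O(|t|^{-3}).$$

Hence $|R_\nu(t)|^2=1-k\operatorname{Re}t/|t|^2+O(|t|^{-2})<1$ there, and by conjugation on all of $\Omega$. With $u=t-\log t$, the Riccati equation gives

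$$t^2R_\nu'(t)=k/2+4\alpha e^{-2u}+O(1/|t|).$$

The main term has a periodic sequence of zeros on the line $\operatorname{Re}u=\frac12\log(8/k)>-k$. By Rouché's theorem, $R_\nu'$ has zeros in $\Omega$. A meromorphic extension $\Phi$ would satisfy $\Phi(R_\nu(t))=t$ throughout $\Omega$, by the identity theorem. This is impossible at a zero of $R_\nu'$. □

**Theorem 3.** *For all $d\ge2$ and $n\ge2$, the MLE is inadmissible under $L_1$ and under $L_2$.*

*Proof.* *The loss $L_2$.* The risk of the MLE is finite exactly when $E\hat\kappa<\infty$, a condition which does not depend on $\theta$. If it fails, any constant estimator is better. Otherwise let $q=1-1/(4n)$ and $\hat\theta=\hat\kappa\hat\mu$. By (3) and Lemma 1, $t^2R_\nu'(t)\le d$. Taylor's formula shows that replacing $\hat\theta$ by $q\hat\theta$ lowers the loss by

$$\psi(\hat\theta)-\psi(q\hat\theta)-(1-q)\hat\theta\cdot m\ge(1-q)\hat\theta\cdot(\bar X-m)-\frac{(1-q)^2d}{2q^2}.$$

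The function $\lambda$ is increasing, because $R_\nu(t)/t=\sum_l2/(t^2+j_{\nu,l}^2)$, where the $j_{\nu,l}$ are the positive zeros of $J_\nu$. Therefore

$$(\hat\theta-\theta)\cdot(\bar X-m)=\frac{\lambda(\rho^2)+\lambda(A^2)}2|\bar X-m|^2+\frac{\lambda(\rho^2)-\lambda(A^2)}2(\rho^2-A^2)\ge\frac k{2V}|\bar X-m|^2.$$

So $E\,\hat\theta\cdot(\bar X-m)\ge k/(2n)$, and the risk falls by at least $k/(8n^2)-d/(32n^2q^2)$. This is positive, since $d\le2k$ and $q\ge7/8$.

*The loss $L_1$.* The MLE has finite risk, since $1-\rho^2\ge|X_1-X_2|^2/n^2$. Let $P_\kappa$ be the law of $\rho$ and $\phi(t)={}_0F_1(;d/2;t^2/4)$. Then $P_0$ has no atoms and has support $[0,1]$, and $dP_\kappa/dP_0$ is proportional to $\phi(n\kappa\rho)$. Given $\rho$, the direction $\hat\mu$ is von Mises-Fisher with parameter $n\rho\theta$, so $E(\theta\cdot\hat\mu\mid\rho)=\kappa R_\nu(n\kappa\rho)$. Define signed measures on $[0,1/2]$ by

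$$\sigma_\kappa(d\rho)=\frac{R_\nu^{-1}(\rho)-\kappa R_\nu(n\kappa\rho)}{1+\kappa}\,P_\kappa(d\rho\mid\rho\le1/2),$$

and let $\sigma_\infty$ be minus the unit mass at $1/2$. The map $\kappa\mapsto\sigma_\kappa$ is weak-* continuous on $[0,\infty]$. Its mixtures over probability measures $\Pi$ thus form a compact convex set.

Suppose that one of these mixtures is zero. Then $\Pi\{\infty\}=0$, because $P_0$ has no atoms. It follows that $R_\nu^{-1}=f'/(nf)$ on $[0,1/2)$, where

$$f(\rho)=\int\frac{\phi(n\kappa\rho)}{(1+\kappa)\int_0^{1/2}\phi(n\kappa u)\,P_0(du)}\,\Pi(d\kappa)\le\frac1{P_0[\rho,1/2]}.$$

The function $f$ is a power series with nonnegative coefficients. It equals $f(0)\exp(n\int_0^\rho R_\nu^{-1})$, which is real analytic on $[0,1)$. By Pringsheim's theorem, its radius of convergence is at least $1$. Then $f'/(nf)$ is meromorphic on the unit disc, contradicting Lemma 7.

No mixture is zero, so the Hahn-Banach theorem gives a continuous $g$ with $\int g\,d\sigma_\kappa\ge1$ for all $\kappa$. Replace $\bar X$ by $(\rho-\eta g(\rho))\hat\mu$ when $\rho\le1/2$. On this event the loss changes by $-\eta g(\rho)(\hat\kappa-\theta\cdot\hat\mu)+O(\eta^2)$, uniformly in $\theta$. The change in risk is therefore at most

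$$\big(-\eta(1+\kappa)+C\eta^2\big)P_\kappa[0,1/2],$$

which is negative for all $\kappa$ once $\eta>0$ is small. □
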